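\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sxdeg}{sxdeg}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Semidefinite Block Size in the Convexification of a Separable Power Function over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex hull of $\cS^\kappa=\{(x,y): x\in\Delta^n,\ y_j=x_j^\kappa\}$, where $\Delta^n$ is the standard simplex and $\kappa>1$ is rational. We ask for which exponents this hull can be described by linear matrix inequalities whose size does not grow with $n$, allowing any finite number of inequalities and auxiliary variables. We prove that this is possible if and only if $\kappa\le2$. For $\kappa>2$, every exact description contains a matrix inequality of size at least $n$. In particular, no finite system of second-order cone and rational power cone constraints is exact once $n\ge3$. For $\kappa<2$, a size depending only on $\kappa$ suffices, and for $\kappa=2$ and $n\ge 3$ the optimal size is three. The lower bound comes from continuing a sum-of-squares certificate analytically to a complex stationary point.
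\end{abstract}

\section{Introduction}

Fix a rational number $\kappa>1$, let $\Delta^n=\{x\in\RR^n_+:\sum_jx_j=1\}$, and define the semialgebraic set
\[
\cS^\kappa=\{(x,y)\in\Delta^n\times\RR^n:\ y_j=x_j^\kappa,\ j=1,\dots,n\}.
\]
For $\kappa=2$, linear optimization over $\cS^\kappa$ is the separable standard quadratic program, which Bomze and Locatelli~\cite{BL} solve in polynomial time. For general $\kappa$, the set models the flows and potentials around one node of a gas or water network.

Dey and Kocuk~\cite{DK} compare nine conic relaxations of $\cS^\kappa$. One of the main differences among them is the size of the semidefinite constraints: the moment matrix is constrained through its $2\times2$ principal submatrices (\textbf{PRs}), through some $3\times3$ ones (\textbf{PRs$^3$}), or as a whole (\textbf{PRS}). In their experiments the last two were practically indistinguishable, and they conjectured that the two coincide. Blekherman, Dey, Dunbar and Kocuk~\cite{BDDK} later proved that \textbf{PRS}, whose matrix grows with $n$, is exact for $\kappa=2$. This leads to a question about the hull itself:
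\begin{quote}
\emph{For which exponents can $\conv(\cS^\kappa)$ be described, in some extended space, by semidefinite constraints of size independent of $n$?}
\end{quote}

The relevant quantity is Averkov's \emph{semidefinite extension degree}~\cite{Av}. For a convex set $C$, the number $\sxdeg(C)$ is the least $d$ such that $C$ is a linear image of a set defined by finitely many linear matrix inequalities (LMIs) of size at most $d$. It is $\infty$ if there is no such $d$. Fawzi~\cite{Fa} showed that it equals three for the cone of $3\times3$ positive semidefinite matrices. Averkov~\cite{Av} and Saunderson~\cite{Sa} obtained general lower bounds from neighborliness, that is, from valid inequalities that are tight at freely chosen points. As far as we know, no lower bound growing with $n$ and no upper bound independent of $n$ has been published for $\conv(\cS^\kappa)$.

Our lower bound shares with \cite{Av,Sa} the observation that a small matrix admits no long chain of kernels. However, our tight points lie on different faces of the simplex and cannot be chosen independently, so we use monodromy in place of Ramsey theory. The squares in a certificate turn out to have unwanted additional zeros, much as in Hilbert's construction of nonnegative polynomials that are not sums of squares. Local expansions and power substitutions were used to rule out semidefinite representations by Scheiderer~\cite{Sc1} and by Bodirsky, Kummer and Thom~\cite{BKT}.

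The results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:sos} recalls how the size of LMIs is reflected in sum-of-squares certificates.
\item Section~\ref{sec:large} contains the main result: $\sxdeg(\conv(\cS^\kappa))\ge n$ for $\kappa>2$ (Theorem~\ref{thm:lower}). Corollary~\ref{cor} gives the consequences for the relaxations of \cite{DK}.
\item Section~\ref{sec:small} shows that the threshold is sharp: for $\kappa\le2$ the degree is bounded independently of $n$ (Theorem~\ref{thm:upper}).
\end{itemize}

\noindent\textbf{Notation}: We write $a_+=\max\{a,0\}$, $e^j$ for the $j$-th unit vector, and $\PP^m$ for complex projective space. The cone of valid inequalities, denoted by $\cP$, consists of the functions $f(x)=\gamma+\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ that are nonnegative on $\Delta^n$. A holomorphic function is \emph{algebraic} if it is algebraic over the field of rational functions.

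\section{Block Size and Sums of Squares}\label{sec:sos}

\begin{definition}
A family of real functions on a set $T$ has \emph{width at most $d$} if there are finitely many linear spaces $U_1,\dots,U_R$ of real functions on $T$, each of dimension at most $d$, such that every member of the family is a sum of squares of elements of $U_1\cup\dots\cup U_R$.
\end{definition}

\begin{remark}\label{rem}
Diagonalizing Gram matrices shows that $Rd$ squares suffice. A bound on the width is preserved under finite unions of families, nonnegative combinations, multiplication by a fixed nonnegative function, and composition with a fixed map. It can be checked separately on the parts of a fixed finite partition of $T$.
\end{remark}

The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}; see also \cite{Sc1,Sc2}.

\begin{lemma}\label{lem:width}
If a dense subset of $\cP$ has width at most $d$, then $\sxdeg(\conv(\cS^\kappa))\le d$. Conversely, if $\sxdeg(\conv(\cS^\kappa))\le d$, then $\cP$ has width at most $d$, with spaces $U_r$ consisting of bounded semialgebraic functions.
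\end{lemma}
\begin{proof}
For the first statement, consider the linear functionals $\Lambda$ on the span of $1$, $x_j$, $x_j^\kappa$ and the squares $\psi^2$, $\psi\in\bigcup_rU_r$, that satisfy $\Lambda(1)=1$ and $\Lambda(\psi^2)\ge0$. These conditions are LMIs of size at most $d$. The points $(\Lambda(x_j),\Lambda(x_j^\kappa))_j$ form a convex set that contains $\cS^\kappa$ and satisfies a dense set of valid inequalities. Hence this set is $\conv(\cS^\kappa)$.

For the converse, let $\conv(\cS^\kappa)$ be the image of $\{v:M_r(v)\succeq0 \text{ for all } r\}$. Restrict $v$ to the affine hull of this set and each $M_r$ to its range at a relative interior point, so that the system is strictly feasible. Choose a feasible preimage $v(x)$ of $(x,(x_j^\kappa)_j)$ semialgebraically. By strong duality, each $f\in\cP$ can be written as $c+\sum_r\langle B_r,M_r(v(x))\rangle$ with $c\ge0$ and $B_r\succeq0$. If $A_{ri}(x)$ are the columns of $M_r(v(x))^{1/2}$, then $f=c+\sum_{r,i}A_{ri}^TB_rA_{ri}$. Take the constants and, for each $(r,i)$, the span of the entries of $A_{ri}$. Every square that occurs is at most $f$, so we may keep only the bounded elements of each space.
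\end{proof}

\section{Exponents Larger than Two}\label{sec:large}

\begin{theorem}\label{thm:lower}
Let $\kappa>2$ be rational and $n\ge2$. Then, $\sxdeg(\conv(\cS^\kappa))\ge n$.
\end{theorem}

In this section, we put $k=n-1$, index the variables as $x_0,\dots,x_k$, and let
\[
p=\frac1{\kappa-1}\in(0,1),\qquad q=p+1=p\kappa .
\]
Section~\ref{sec:family} constructs valid inequalities with $k$ zeros. In the coordinates $z_j=x_j^{\kappa-1}$, their stationarity conditions define lines. Section~\ref{sec:lines} shows that a square vanishing along an arc of such a line vanishes on every branch above the line. Section~\ref{sec:chart} provides coordinates in which the branches can be compared, and Section~\ref{sec:proof} completes the proof.

\subsection{Valid inequalities with many zeros}\label{sec:family}

Let
\[
\Omega_l=\{\theta=(\alpha_1,\lambda_1,\dots,\lambda_l):\ \alpha_1<0<\lambda_1<\dots<\lambda_l<1\}.
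\]
Given $\theta\in\Omega_k$, define functions of $\lambda\le1$ by
\[
g_0(\lambda)=\lambda+\frac{(1-\lambda)^q}{q}-c,\qquad
g_j(\lambda)=g_{j-1}(\lambda)-\frac{w_j}{q}(\lambda-\alpha_j)_+^q ,
\]
where $c$ is chosen so that $g_1(\lambda_1)=0$, and
\[
\alpha_j=\lambda_j-q\,\frac{g_{j-1}(\lambda_j)}{g_{j-1}'(\lambda_j)}\quad(j\ge2),\qquad
w_j=\frac{g_{j-1}'(\lambda_j)}{(\lambda_j-\alpha_j)^p}\quad(j\ge1).
\]
These choices give $g_j(\lambda_j)=g_j'(\lambda_j)=0$. With $b_j=w_j^{1-\kappa}$, let
\[
f_\theta(x)=x_0-\frac{x_0^\kappa}{\kappa}+\sum_{j=1}^k\Big(\alpha_jx_j+\frac{b_j}{\kappa}x_j^\kappa\Big)-c ,
\]
and define points $\xi^1,\dots,\xi^k$ by $\xi^i_0=(1-\lambda_i)^p$ and $\xi^i_j=w_j(\lambda_i-\alpha_j)_+^p$. The data $g_l,\alpha_l,b_l,\xi^l$ will depend only on the truncation of $\theta$ to $\Omega_l$, which we also denote by $\theta$.

\begin{lemma}\label{lem:family}
The numbers $c,\alpha_j,w_j$ are well defined and real analytic on $\Omega_k$, and $w_j>0$. They extend continuously to $\lambda_1=0$, where $\alpha_2,\dots,\alpha_k$ do not depend on $\alpha_1$. Moreover:
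\begin{enumerate}[(i)]
\item $g_j''(\lambda_j)>0$ for $j\ge1$, and $\lambda_{j-1}<\alpha_j<\lambda_j$ for $j\ge2$.
\item $f_\theta\in\cP$. The point $\xi^i$ lies in $\Delta^n$, has support $\{0,\dots,i\}$, and is a zero of $f_\theta$.
\item Let $l\ge2$ and $\bar\theta\in\Omega_{l-1}$. If $\theta\in\Omega_l$ tends to $(\bar\theta,\bar\lambda_{l-1})$, then $b_l\to\infty$ and $\xi^l\to\xi^{l-1}(\bar\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction, together with the statements that $g_j\ge0$ and that $g_j'>0$ on $(\lambda_j,1]$. We allow $\lambda_1=0$, in which case $w_1=0$ and $g_1$ does not depend on $\alpha_1$. Since $p<1$, the function
\begin{equation}\label{eq:gprime}
g_j'(\lambda)=1-(1-\lambda)^p-\sum_{i=1}^j w_i(\lambda-\alpha_i)_+^p
\end{equation}
is strictly convex on $[\alpha_j,1]$. For $j=1$, it is negative for $\lambda<0$ and zero at $\lambda_1$, which gives all the statements.

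Let $j\ge2$. The convexity of $g_{j-1}'$ gives
\[
0<g_{j-1}(\lambda_j)\le\tfrac12(\lambda_j-\lambda_{j-1})\,g_{j-1}'(\lambda_j).
\]
As $q<2$, we get $\lambda_{j-1}<\alpha_j<\lambda_j$. Now $g_j=g_{j-1}$ up to $\alpha_j$, so $g_j(\alpha_j)>0$ and $g_j'(\alpha_j)>0$. Since $g_j(\lambda_j)=0$, the derivative is negative somewhere in $(\alpha_j,\lambda_j)$. By strict convexity, its signs on $[\alpha_j,1]$ are $+,-,+$, and the second change is a simple zero at $\lambda_j$. This completes the induction. Analyticity and continuity follow from the formulas.

To prove (ii), let $x$ minimize $f_\theta$ over $\Delta^n$, and let $\lambda$ be the multiplier of the equation $\sum_jx_j=1$. The KKT conditions give $\lambda\le1-x_0^{\kappa-1}\le1$ and $x_j=w_j(\lambda-\alpha_j)_+^p$ for $j\ge1$. By \eqref{eq:gprime}, $\sum_{j\ge1}x_j\le1-g_k'(1)<1$. Hence $x_0>0$, and therefore $x_0=(1-\lambda)^p$. Substituting into $f_\theta(x)+\lambda(1-\sum_jx_j)$ yields $f_\theta(x)=g_k(\lambda)\ge0$. Since $g_k=g_i$ near $\lambda_i$, the same computation and \eqref{eq:gprime} give the statements on $\xi^i$.

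To prove (iii), let $\varepsilon=\lambda_l-\lambda_{l-1}$. By (i), $g_{l-1}(\lambda_l)$ and $g_{l-1}'(\lambda_l)$ have exact orders $\varepsilon^2$ and $\varepsilon$. So $w_l$ has order $\varepsilon^{1-p}$, which tends to zero.
\end{proof}

\subsection{Continuation along stationarity lines}\label{sec:lines}

For $\theta\in\Omega_l$, let $L_l(\theta)\subset\CC^{l+1}$ be the line
\begin{equation}\label{eq:line}
z_0=1-\lambda,\qquad z_j=\frac{\lambda-\alpha_j}{b_j}\quad(j=1,\dots,l),\qquad\lambda\in\CC .
\end{equation}
These lines form only an $(l+1)$-dimensional family. We show that they nevertheless behave like generic lines. We call a line \emph{transversal} to a hypersurface $Z\subset\PP^{l+1}$ if its closure meets $Z$ transversally and only at smooth points.

\begin{lemma}\label{lem:trans}
For every hypersurface $Z\subset\PP^{l+1}$, the line $L_l(\theta)$ is transversal to $Z$ for all $\theta$ in an open dense subset of $\Omega_l$.
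\end{lemma}
\begin{proof}
Enlarging $Z$, we may assume that its degree is at least two. Restrict the reduced equation of $Z$ to the line. Transversality means that the discriminant of the resulting binary form is nonzero. This discriminant is analytic on the connected set $\Omega_l$, so we need only show that it is not identically zero.

It suffices to find $\theta^*\in\Omega_l$ such that the map $(\theta,\lambda)\mapsto z\in\PP^{l+1}$, extended to complex $\theta$ near $\theta^*$, is a submersion along $\{\theta^*\}\times\PP^1$. Indeed, the map is then a submersion for all nearby $\theta$, and the parametric transversality theorem, applied to the strata of $Z$, gives complex $\theta$ arbitrarily close to $\theta^*$ with nonzero discriminant.

The map $\theta\mapsto(\alpha,b)\in\RR^{2l}$ is an immersion, because $\alpha_1$ is a coordinate and each $\lambda_i$ is a simple zero of $g_l'$, a function determined by $(\alpha,b)$. Let $\mathcal T$ be its complexified tangent space. Differentiating $g_l(\lambda_i)=0$ shows that each of the forms
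\[
\eta_i=\sum_{j=1}^l\Big(\xi^i_j\,d\alpha_j+\frac{(\xi^i_j)^\kappa}{\kappa}\,db_j\Big),\qquad i=1,\dots,l,
\]
equals $dc$ on $\mathcal T$. The matrix $(\xi^i_j)_{i,j=1}^l$ is triangular and nonsingular. Counting dimensions, the annihilator of $\mathcal T$ is therefore $\{\sum_it_i\eta_i:\sum_it_i=0\}$.

At $\lambda=\infty$, the map is a submersion if $db_1,\dots,db_l$ are independent on $\mathcal T$. This holds because every nonzero combination of the $\eta_i$ involves some $d\alpha_j$.

At a finite $\lambda$, we need the forms $d\alpha_j+z_j\,db_j$ to be independent on $\mathcal T$. Suppose that a nonzero combination of them equals $\sum_it_i\eta_i$ with $\sum_it_i=0$. Comparing the coefficients of $d\alpha_j$ and $db_j$ gives
\begin{equation}\label{eq:focal}
\sum_{i=j}^l t_i(\lambda_i-\alpha_j)^p\big[\lambda_i-\alpha_j-\kappa(\lambda-\alpha_j)\big]=0,\qquad j=1,\dots,l .
\end{equation}
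Let $m$ be the largest index with $t_m\ne0$. Then $m\ge2$, and we normalize $t_m=1$. Equation $m$ forces $\lambda=\lambda_m^*:=\alpha_m+(\lambda_m-\alpha_m)/\kappa$. For $j<m$ we have $\lambda_m^*>\lambda_j>\alpha_j$, so the coefficient of $t_j$ in equation $j$ is nonzero. Thus equations $m-1,\dots,2$ and $\sum_it_i=0$ determine $t_{m-1},\dots,t_1$ as analytic functions of $\theta$. Equation $1$ then says that
\[
E_m(\theta):=\sum_{i=1}^m t_i(\lambda_i-\alpha_1)^p\big[\lambda_i-\kappa\lambda_m^*+(\kappa-1)\alpha_1\big]
\]
vanishes.

The analytic function $E_m$ is not identically zero. To see this, extend it continuously to $\lambda_1=0$. There the $t_i$ and $\lambda_m^*$ do not depend on $\alpha_1$. Continue $E_m$ in the variable $\alpha_1$ through the upper half-plane to the point $\lambda_m$. The last summand has a branch point there, since $p\notin\ZZ$, while the others are holomorphic. So $E_m\not\equiv0$, and any $\theta^*$ outside the zero sets of $E_2,\dots,E_l$ will do.
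\end{proof}

We now use Zariski's theorem \cite[Theorem 3.22]{Vo}: if a projective line $L$ is transversal to a hypersurface $Z\subset\PP^m$, then $\pi_1(L\setminus Z)\to\pi_1(\PP^m\setminus Z)$ is surjective.

\begin{lemma}\label{lem:cont}
Let $U$ be a finite-dimensional space of algebraic holomorphic functions on a polydisc in $\CC^{l+1}$. Let $z=(z_0,\dots,z_l)$ be algebraic holomorphic functions on it that are algebraically independent. For all $\theta$ in an open dense subset of $\Omega_l$, the following holds. If $\psi\in U$ vanishes on a set that $z$ maps onto an uncountable subset of $L_l(\theta)$, then $\psi$ vanishes on $z^{-1}(\zeta)$ for all but finitely many $\zeta\in L_l(\theta)$.
\end{lemma}
\begin{proof}
The field generated by $z$ and $U$ is a finite extension of $\CC(z)$. Choose a primitive element $\vartheta\in U$, with irreducible equation $Q(z,\vartheta)=0$. There is a nonzero polynomial $h$ such that every $\psi\in U$ equals $P_\psi(z,\vartheta)/h(z)$ for some polynomial $P_\psi$. Let $Z$ be the union of the hyperplane at infinity and the zero sets of $h$, of the leading coefficient of $Q$, and of the discriminant of $Q$. Then $Y=\{(\zeta,T):\zeta\notin Z,\ Q(\zeta,T)=0\}$ is a finite unramified covering of $\PP^{l+1}\setminus Z$. It is connected because $Q$ is irreducible.

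Take $\theta$ as in Lemma~\ref{lem:trans}. By Zariski's theorem, the part of $Y$ above $L_l(\theta)\setminus Z$ is a connected Riemann surface. The holomorphic function $P_\psi/h$ has uncountably many zeros on it, so it vanishes there identically. The exceptional points are those of $L_l(\theta)\cap Z$.
\end{proof}

\subsection{Coordinates near a vertex}\label{sec:chart}

For positive integers $M$ and $N$, consider the substitution
\begin{equation}\label{eq:chart}
x_1=u_1^N,\qquad x_j=u_j^Nx_{j-1}^M\quad(j=2,\dots,k),\qquad x_0=1-\sum_{j=1}^kx_j .
\end{equation}
The following is a standard argument of Abhyankar--Jung type.

\begin{lemma}\label{lem:chart}
Given finitely many bounded semialgebraic functions $\psi$ on $\Delta^n$, there are $M,N$ with $N\kappa\in\ZZ$ and $\rho\in(0,1)$ such that each function $\psi(x(u))$, $u\in(0,\rho]^k$, extends to an algebraic holomorphic function near the closed polydisc of radius $\rho$.
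\end{lemma}
\begin{proof}
There are a squarefree polynomial $Q(x_1,\dots,x_k,T)$ and a nonzero polynomial $h(x_1,\dots,x_k)$ such that, where $h\neq0$, every $\psi$ is continuous and is a root of $Q(x,\cdot)$. We may assume that the leading coefficient and the discriminant of $Q$ divide $h$.

Take $M>\deg h$ and, for the moment, $N=1$. Order the monomials of $h$ lexicographically, starting with the exponent of $x_k$. Under \eqref{eq:chart}, the smallest becomes a proper divisor of all the others. So $h(x(u))$ is a monomial times a function without zeros on a small polydisc. The roots of $Q$ thus form a finite unramified covering of a product of punctured discs. Replacing each $u_j$ by $u_j^N$, for $N$ sufficiently divisible, makes them single-valued.

By continuity, each $\psi$ agrees with one root on the positive cube. The product of this root with $h$ is bounded, since it satisfies a monic equation with bounded coefficients. By Riemann's extension theorem, $\psi$ is a holomorphic function divided by a monomial. The monomial cancels because $\psi$ is bounded on the positive cube.
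\end{proof}

\begin{lemma}\label{lem:bern}
Let $U$ be a finite-dimensional space of functions holomorphic near the closed polydisc of radius $\rho$ in $\CC^l$. There is a constant $C$ with the following property for all small $\tau>0$. If $\psi\in U$ and $|\psi|\le1$ on $[0,\rho]^{l-1}\times[0,\tau]$, then $|\psi(u',\tau s)|\le C$ for all complex $(u',s)$ with $\|u'\|_\infty\le\rho$ and $|s|\le1$.
\end{lemma}
\begin{proof}
Choose a basis adapted to the filtration of $U$ by the order of vanishing along $u_l=0$. Then $\psi_i=u_l^{m_i}(\phi_i(u')+O(u_l))$, and the functions $s^{m_i}\phi_i(u')$ are linearly independent, also on $[0,\rho]^{l-1}\times[0,1]$. The functions $\tau^{-m_i}\psi_i(u',\tau s)$ converge to them uniformly on the complex domain as $\tau\to0$. Hence the hypothesis bounds the coordinates of $\psi$ in the basis $\tau^{-m_i}\psi_i$ uniformly in $\tau$, which gives the conclusion.
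\end{proof}

\subsection{Proof of the lower bound}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\sxdeg(\conv(\cS^\kappa))\le k$. Take spaces $U_1,\dots,U_R$ from Lemma~\ref{lem:width}, and let $U=\sum_rU_r$. By Lemma~\ref{lem:chart}, we regard their elements as holomorphic functions on the open polydisc $\DD\subset\CC^k$ of radius $\rho$. We shrink $\rho$ so that $|x_0-1|<1/2$ on $\DD$, and write $\DD_l=\{u\in\DD:u_{l+1}=\dots=u_k=0\}$. Restrictions to $\DD_l$ remain algebraic, as one sees by cancelling powers of $u_k,u_{k-1},\dots$ from a defining equation in turn.

Put $K=N(\kappa-1)$. The functions $z_j=x_j^{\kappa-1}$ extend holomorphically to $\DD$: we use the principal branch for $z_0$, and $z_1=u_1^K$, $z_j=u_j^Kz_{j-1}^M$. Writing $x_j^\kappa=x_jz_j$ extends $f_\theta$ as well. By the identity theorem, for each $\theta\in\Omega_k$,
\begin{equation}\label{eq:sos}
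f_\theta=\psi_1^2+\dots+\psi_{Rk}^2\quad\text{on }\DD,\qquad\psi_i\in U_1\cup\dots\cup U_R .
\end{equation}
Let $u^i$ be the preimage of $\xi^i$ under \eqref{eq:chart} whose first $i$ coordinates are positive and whose other coordinates are zero. We first construct a second chain of stationary points, lying on a different branch of $z_1^{\,p}$.

\begin{claim}\label{claim}
There are $\delta>0$ and a nonempty open set $O\subseteq\Omega_k$ such that, for every $\theta\in O$, we have $u^1,\dots,u^k\in\DD$ and there are points $v^l\in\DD_l$, $l=1,\dots,k$, with the following properties:
\begin{enumerate}[(a)]
\item For $l<k$, the point $v^l$ is the limit of a sequence in $\DD_{l+1}$ that $(z_0,\dots,z_l)$ maps to distinct points of $L_l(\theta)$.
\item $|f_\theta(v^1)|>Rk^3\delta^2$.
\item If $\psi\in U$ and $\psi^2\le f_\theta$ on $[0,\rho]^k$, then $|\psi(v^l)-\psi(v^{l-1})|\le\delta$ for $l=2,\dots,k$.
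\end{enumerate}
\end{claim}
\begin{proof}
We construct nonempty open sets $O_l\subseteq\Omega_l$ inductively, each projecting into the previous one, and take $O=O_k$. We use a fixed disc $B$ whose closure lies in $\{|\lambda|<1/2\}\setminus[0,\infty)$. For $\theta\in O_l$, we maintain:
\begin{itemize}
\item nowhere vanishing holomorphic functions $u_1(\lambda),\dots,u_l(\lambda)$ on $B$ for which $z_1,\dots,z_l$ take the values in \eqref{eq:line};
\item a simple zero $\mu_l\in B$ of $\gamma_l(\lambda)=1-(1-\lambda)^p-\sum_{j=1}^lx_j(u(\lambda))$.
\end{itemize}
Both will depend continuously on $\theta$, and we set $v^l=(u_1(\mu_l),\dots,u_l(\mu_l),0,\dots,0)$. Once $v^l\in\DD$, property (a) follows by letting $\lambda\to\mu_l$ and choosing $u_{l+1}$ so that $x_{l+1}=\gamma_l(\lambda)$. Indeed, then $x_0=(1-\lambda)^p$, $z_0=1-\lambda$ and $u_{l+1}\to0$.

For $l=1$, take $\alpha_1=-1$ and let $\lambda_1\downarrow0$, so that $w_1\to0$. For $|\lambda|<1/2$, put
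\[
u_1(\lambda)=e^{2\pi \mathrm{i}/K}\big((\lambda-\alpha_1)/b_1\big)^{1/K}.
\]
Then $x_1=\omega w_1(\lambda-\alpha_1)^p$, where $\omega=e^{2\pi \mathrm{i}p}\ne1$. By the implicit function theorem, $\gamma_1$ has a simple zero $\mu_1=\omega w_1/p+O(w_1^2)$, which is not in $[0,\infty)$. Both $u^1$ and $v^1$ tend to $0$. The computation in Lemma~\ref{lem:family}(ii), together with $c=(1-w_1)/q+O(w_1^2)$, gives
\[
f_\theta(v^1)=\mu_1+\frac{(1-\mu_1)^q}{q}-\frac{\omega w_1}{q}(1+\mu_1)^q-c=\frac{(1-\omega)w_1}{q}+O(w_1^2)\ne0 .
\]
Fix a small $\lambda_1$. Then choose $\delta$ satisfying (b), a small disc $B$ around $\mu_1$, and a small neighborhood $O_1$ of $(-1,\lambda_1)$.

For $l\ge2$, fix $\bar\theta\in O_{l-1}$ and let $\theta\in\Omega_l$ tend to $(\bar\theta,\bar\lambda_{l-1})$. By Lemma~\ref{lem:family}(iii), $b_l\to\infty$ and $u^l\to u^{l-1}(\bar\theta)\in\DD$. Since $\alpha_l>0$, we can define
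\[
u_l(\lambda)=b_l^{-1/K}\big((\lambda-\alpha_l)/z_{l-1}^M\big)^{1/K}
\]
on $B$, with a root chosen continuously in $\theta$. Then $u_l=O(b_l^{-1/K})$, so $\gamma_l-\gamma_{l-1}\to0$ uniformly on $B$. By Rouch\'e's theorem, $\gamma_l$ has a simple zero $\mu_l\to\mu_{l-1}(\bar\theta)$. Thus $v^l$ and $v^{l-1}$ both tend to $v^{l-1}(\bar\theta)\in\DD$.

To obtain (c), let $\tau=b_l^{-1/(N\kappa)}$. On $[0,\rho]^{l-1}\times[0,\tau]\times\{0\}$ we have $b_lx_l^\kappa\le1$, so $f_\theta$ is bounded there uniformly in $\theta$. By Lemma~\ref{lem:bern} and Cauchy's estimates, the functions $\psi(u',\tau s,0)$, with $\psi$ as in (c), are equicontinuous on compact subsets of $\{\|u'\|_\infty<\rho,\ |s|<1\}$. Since $K<N\kappa$, the $s$-coordinate $u_l(\mu_l)/\tau$ of $v^l$ tends to zero. Hence $\psi(v^l)-\psi(v^{l-1})\to0$ uniformly in $\psi$. We let $O_l$ be the intersection of $\Omega_l$ with a small neighborhood of $(\bar\theta,\bar\lambda_{l-1})$.
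\end{proof}

For $\theta\in O$, let $d_{r,l}(\theta)$ be the rank of the evaluations at $u^1,\dots,u^l$ as linear functionals on $U_r$, with $d_{r,0}=0$. These ranks are bounded and lower semicontinuous, so they are locally constant on an open dense subset of $O$. Choose $\theta$ in this subset so that, in addition, the conclusion of Lemma~\ref{lem:cont} holds for $U$ and $(z_0,\dots,z_l)$ on $\DD_{l+1}$, for all $l=1,\dots,k-1$. The lemma applies because $(z_0,\dots,z_l)$ takes an open set of real values on the positive part of $\DD_{l+1}$.

Let $\psi\in U_r$ be a nonzero function in \eqref{eq:sos}. It vanishes at $u^1,\dots,u^k$, since $f_\theta$ does and all the $\psi_i$ are real there. Hence $d_{r,k}\le\dim U_r-1\le k-1$, and so $d_{r,l+1}=d_{r,l}$ for some $l\in\{0,\dots,k-1\}$.

Now keep $\psi$ fixed and vary only $\lambda_{l+1}$ in a small interval. The points $u^1,\dots,u^l$ do not move, and evaluation at $u^{l+1}$ remains a linear combination of the evaluations at them. Therefore $\psi$ vanishes on the whole arc traced by $u^{l+1}$.
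\begin{itemize}
\item Case 1: $l=0$. The arc is an interval in $\DD_1$. So $\psi$ vanishes on $\DD_1$, and $\psi(v^1)=0$.
\item Case 2: $l\ge1$. The map $(z_0,\dots,z_l)$ sends $u^{l+1}$ to the point of $L_l(\theta)$ with parameter $\lambda_{l+1}$, and this line does not depend on $\lambda_{l+1}$. Lemma~\ref{lem:cont} and (a) give $\psi(v^l)=0$.
\end{itemize}
In both cases, (c) yields $|\psi(v^1)|\le k\delta$. Evaluating \eqref{eq:sos} at $v^1$ gives $|f_\theta(v^1)|\le Rk^3\delta^2$, contradicting (b).
\end{proof}

Second-order cones, and power cones with rational parameters, are representable by LMIs of size two~\cite{BTN}. This gives the following consequence.

\begin{corollary}\label{cor}
Let $\kappa>2$ be rational. For $n\ge3$, no finite extended formulation with linear, second-order cone and rational power cone constraints describes $\conv(\cS^\kappa)$. This covers the relaxations \textbf{P}, \textbf{PR}, \textbf{PRs}, \textbf{PRV} and \textbf{PRsV} of \cite{DK}, and all their strengthenings by finitely many such constraints. For $n\ge4$, the statement remains true if LMIs of size three are allowed, as in \textbf{PRs$^3$} and \textbf{PRs$^3$V}.
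\end{corollary}

\section{Exponents at Most Two}\label{sec:small}

\begin{theorem}\label{thm:upper}
Let $\kappa\in(1,2]$ be rational. Then, there is $d(\kappa)<\infty$ such that $\sxdeg(\conv(\cS^\kappa))\le d(\kappa)$ for all $n$. Moreover, $\sxdeg(\conv(\cS^2))=3$ for all $n\ge3$.
\end{theorem}

We split a valid inequality into functions of two variables in Section~\ref{sec:split}, certify these in Section~\ref{sec:two}, and assemble the proof in Section~\ref{sec:assemble}. For $x,t\ge0$ and $\xi\in[0,1]$, define
\begin{gather*}
D(x)=x^\kappa-\kappa x+\kappa-1,\qquad \sigma_\xi=-D'(\xi),\qquad m_\xi=2D(\xi)+\xi\sigma_\xi,\\
G_\xi(x,t)=D(x)+(\sigma_\xi x-m_\xi)t+D(\xi)t^2,\\
V(t)=(1-t)^2-\frac{D(t)}{\kappa-1}=\frac{t\,[(\kappa-1)t+2-\kappa-t^{\kappa-1}]}{\kappa-1}.
\end{gather*}
We have $D\ge0$ because $x^\kappa$ is convex, and $V\ge0$ because $t^{\kappa-1}$ is concave.

\subsection{Inequalities with one concave term}\label{sec:split}

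\begin{lemma}\label{lem:split}
Let $J\neq\emptyset$ and $b,\beta_j>0$. Suppose that
\[
f=\gamma+at-bt^\kappa+\sum_{j\in J}(\alpha_jx_j+\beta_jx_j^\kappa)
\]
is positive on the simplex $\{(t,x)\ge0:t+\sum_jx_j=1\}$. Then, there are $r,s>0$, $\bar x_j\ge0$ and $\xi_j\in[0,1)$, with $\sum_j(1-\xi_j)\bar x_j=s$ and $\beta_j\bar x_j^{\kappa-1}\sigma_{\xi_j}\le r$, such that on this simplex
\begin{equation}\label{eq:split}
f=\sum_{j:\bar x_j>0}\beta_j\bar x_j^\kappa\,G_{\xi_j}(x_j/\bar x_j,\chi)+\frac{rs}{2}V(\chi)+F,\qquad\chi=t/s,
\end{equation}
where $F$ is a nonnegative combination of $t$, $x_j$, $x_j^\kappa$, $tx_j$, $D(\chi)$ and $V(\chi)$.
\end{lemma}
\begin{proof}
Subtract the largest multiple of $t$ that keeps $f$ nonnegative. Then $f$ has a zero $(s,\hat x)$ with $s>0$. Let $\bar x$ minimize $f$ on the face $t=0$, and write $f_j(x)=\alpha_jx+\beta_jx^\kappa$. The KKT conditions give multipliers $\hat\lambda=a-\kappa bs^{\kappa-1}$ and $\bar\lambda$ such that $\hat x_j$ minimizes $f_j(x)-\hat\lambda x$ and $\bar x_j$ minimizes $f_j(x)-\bar\lambda x$ over $x\ge0$. Since $\sum_j(\bar x_j-\hat x_j)=s>0$, we have $r:=\bar\lambda-\hat\lambda>0$ and $\hat x_j=\xi_j\bar x_j$ with $\xi_j\in[0,1)$.

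Let $E_j(x)=f_j(x)-f_j(\hat x_j)-\hat\lambda(x-\hat x_j)$, so that $f=\sum_jE_j(x_j)-bs^\kappa D(\chi)$. Put $E=\sum_jE_j(\bar x_j)$ and
\[
H_j=E_j(x_j)-r(1-\chi)(x_j-\hat x_j)+\big[r(\bar x_j-\hat x_j)-E_j(\bar x_j)\big](1-\chi)^2 .
\]
Using $\sum_j(x_j-\hat x_j)=s(1-\chi)$, we obtain
\[
f=\sum_jH_j+E\,V(\chi)+\frac{f(0,\bar x)}{\kappa-1}D(\chi).
\]

If $\bar x_j=0$, then $\alpha_j\ge\bar\lambda$ and $H_j=\beta_jx_j^\kappa+(\alpha_j-\bar\lambda)x_j+r\chi x_j$. If $\bar x_j>0$, then $E_j'(\bar x_j)=r$, $E_j'(\hat x_j)\ge0$ and $\hat x_jE_j'(\hat x_j)=0$. Comparing powers of $\chi$ gives
\[
H_j=\beta_j\bar x_j^\kappa G_{\xi_j}(x_j/\bar x_j,\chi)+E_j'(\hat x_j)\chi x_j,\qquad
\beta_j\bar x_j^{\kappa-1}\sigma_{\xi_j}=r-E_j'(\hat x_j).
\]
Finally, $E_j'$ is concave, so $E_j(\bar x_j)\ge r(\bar x_j-\hat x_j)/2$. Hence $E\ge rs/2$.
\end{proof}

\subsection{Certificates in two variables}\label{sec:two}

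Let $\cQ_N$ be the family of functions $A_0(x)+A_1(x)w+A_2(x)w^2$ that are nonnegative on $\RR_+\times\RR$ and whose coefficients lie in the span of $x^{i/N}$, $i=0,\dots,2N$. This family is invariant under positive scalings of $x$ and affine substitutions for $w$.

A univariate symmetric matrix polynomial of degree at most $2m$ that is positive semidefinite on $\RR$ is a sum of terms $vv^T$, with $v$ a polynomial vector of degree at most $m$~\cite{CLR}. Applying this in the variable $x^{1/(2N)}$ shows that $\cQ_N$ has width at most $4N+2$.

\begin{lemma}\label{lem:two}
Let $\kappa\in(1,2)$ be rational and $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item There is $N$ such that, for all $\xi\in[\varepsilon,1]$, we have $G_\xi(x,t)=Q_1(x,t)+t\,Q_2(x)$ with $Q_1,Q_2\in\cQ_N$.
\item For $\xi\in[0,\varepsilon]$, we have $G_\xi(x,t)=G_\varepsilon(x,\nu t)+c_1tx-c_2t^2$ with $\nu>0$ and $0\le c_2\le c_1\varepsilon m_0/m_\varepsilon$.
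\item There is $C>0$, depending only on $\kappa$, such that for all sufficiently small $\xi\ge0$,
\[
G_\xi(x,t)+Cx(1-\sqrt t)^2=Q(x,\sqrt t)+D(\xi)(2\sqrt t+t)(1-\sqrt t)^2,
\]
where $Q\in\cQ_N$ for every $N$ with $N\kappa\in\ZZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta=2DD''-(D')^2$. Since $\Theta'=2DD'''$ and $D'''<0$, the function $\Theta$ is positive on $(0,1)$, negative on $(1,\infty)$, and has a zero of order exactly three at $1$.

(i) The function $h(x)=\operatorname{sign}(1-x)\sqrt{D(x)}$ is analytic on $(0,\infty)$, with $h'<0$ and $h''=\Theta/(4h^3)>0$. Let $T_\xi$ be its tangent at $\xi$, and put $u=h(\xi)t$. Then $G_\xi=h^2-2uT_\xi+u^2$. For any function $\ell(x)$, it follows that
\[
G_\xi=(D-2u\ell+u^2)+2u(\ell-T_\xi).
\]
So it suffices to find $\ell$ with $T_\xi\le\ell$ and $|\ell|\le|h|$ in the span of finitely many rational powers of $x$, with exponents in $[0,1]$ that do not depend on $\xi$.

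Use the variable $z=x^{\kappa/8}$, and let $\zeta=\xi^{\kappa/8}$. As $z\to\infty$, we have $h/z^4\to-1$, while $h-T_\xi$ grows like $x=z^{8/\kappa}$. Together with $h''>0$, this gives $c>0$ such that, for all $z\ge0$ and $\xi\in[\varepsilon,1]$,
\begin{equation}\label{eq:room}
|h|\ge c\,|z-1|(1+z)^3,\qquad h-T_\xi\ge c\,(z-\zeta)^2(1+z)^2 .
\end{equation}
By Hermite interpolation, $h=H_\xi(z)+(z-\zeta)^2(z-1)\varphi_\xi(z)$ with $H_\xi$ quadratic. The function $\varphi_\xi(z)/(1+z)$ is continuous in $(\xi,z)\in[\varepsilon,1]\times[0,\infty]$.

The functions $z^a/(1+z)$, for rational $a\in[0,1]$, span a dense subspace of $C[0,\infty]$. Indeed, suppose that a signed measure $\mu$ annihilates them. The integral $\int_{(0,\infty)}z^a(1+z)^{-1}d\mu$ is holomorphic for $0<\operatorname{Re}a<1$, so it vanishes on this strip. Fourier uniqueness on the line $\operatorname{Re}a=1/2$ gives $\mu=0$ on $(0,\infty)$. The exponents $a=0$ and $a=1$ then exclude atoms at the endpoints.

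By compactness, one finite set of such powers $z^a$ spans, for every $\xi\in[\varepsilon,1]$, a function $\tilde\varphi$ with $0\le\tilde\varphi-\varphi_\xi\le c(1+z)$. Let $\ell=H_\xi+(z-\zeta)^2(z-1)\tilde\varphi$. Its exponents in $x$ lie in $[0,\kappa/2]$. We have $(\ell-h)h\le0$, and \eqref{eq:room} gives $|\ell-h|\le\min\{|h|,h-T_\xi\}$. So $\ell$ has the required properties.

(ii) Take $\nu=m_\xi/m_\varepsilon$. Differentiation gives $(\sigma_x/m_x)'=-\Theta(x)/m_x^2$ and $(D(x)/m_x^2)'=x\Theta(x)/m_x^3$. Hence the identity holds with
\[
c_1=m_\xi\int_\xi^\varepsilon\frac{\Theta(x)}{m_x^2}\,dx,\qquad c_2=m_\xi^2\int_\xi^\varepsilon\frac{x\,\Theta(x)}{m_x^3}\,dx .
\]
The bound follows since $m_x$ is positive and decreasing on $[0,1)$.

(iii) Put $w=1-\sqrt t$ and $E(x)=D(x)-D(\xi)+\sigma_\xi(x-\xi)$. The identity holds with
\[
Q=E(x)-2\sigma_\xi(x-\xi)w+\big[D(\xi)+\sigma_\xi(x-\xi)+Cx\big]w^2 .
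\]
We have $0\le\sigma_\xi\le\kappa$ and, by Taylor's theorem, $E(x)\ge\frac{\kappa(\kappa-1)}2(x-\xi)^2(x+\xi)^{\kappa-2}$. So $Q\ge0$ for all real $w$ provided that
\[
\tfrac{2\kappa}{\kappa-1}(x+\xi)^{2-\kappa}\le D(\xi)-\kappa\xi+Cx .
\]
Choose $C$ such that $\frac{2\kappa}{\kappa-1}x^{2-\kappa}\le\frac{\kappa-1}2+Cx$ for all $x\ge0$. Since $D(0)=\kappa-1$, the condition then holds for all small $\xi$.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first bound the width of the family of functions in Lemma~\ref{lem:split}, for a fixed $J$ with $|J|\le n$. If $\kappa=2$, then $G_\xi=(1-x-(1-\xi)t)^2$, $D=(1-x)^2$ and $V=0$. By \eqref{eq:split}, the width is at most three.

Let $\kappa<2$. The function $V(t)/t$ is positive at $0$, grows linearly, and vanishes only at $1$, to order two. So $V(t)\ge c_0t(1-\sqrt t)^2$ for some $c_0>0$. Put $\eta=c_0/(4C)$. Choose $\varepsilon$ so small that Lemma~\ref{lem:two}(iii) holds for $\xi\le\varepsilon$, that $\sigma_\varepsilon\ge1$, and that $\varepsilon m_0/m_\varepsilon\le\eta(1-\varepsilon)$. Choose an even $N$ with $N\kappa\in\ZZ$ as in Lemma~\ref{lem:two}(i). All these constants depend only on $\kappa$.

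Partition the simplex according to the signs of $x_j-\eta(i/n)t$, for $j\in J$ and $i=0,\dots,n$, and work on one part. Given \eqref{eq:split}, let $\pi_j$ be $(1-\xi_j)\bar x_j/s$ rounded up to a multiple of $1/n$. Then $\sum_j\pi_j\le2$. Write $w=1-\sqrt\chi$, and treat the $j$-th summand as follows.
\begin{itemize}
\item Case 1: $\xi_j\ge\varepsilon$. Apply Lemma~\ref{lem:two}(i).
\item Case 2: $\xi_j<\varepsilon$ and $x_j\ge\eta\pi_jt$. Apply Lemma~\ref{lem:two}(ii) and then (i). Since $\pi_js\ge(1-\varepsilon)\bar x_j$, the remainder $c_1\chi x_j/\bar x_j-c_2\chi^2$ is a nonnegative combination of $t(x_j-\eta\pi_jt)$ and $t^2$.
\item Case 3: $\xi_j<\varepsilon$ and $x_j<\eta\pi_jt$. Here $\beta_j\bar x_j^{\kappa-1}\le r$. Add to the summand the term
\[
Cr\eta\pi_jtw^2=Cr(\eta\pi_jt-x_j)w^2+C(r-\beta_j\bar x_j^{\kappa-1})x_jw^2+C\beta_j\bar x_j^{\kappa-1}x_jw^2 .
\]
The first two terms on the right range over families of width at most two. The third combines with the summand as in Lemma~\ref{lem:two}(iii).
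\end{itemize}
The terms added in Case 3 sum to a multiple of $tw^2$ that is at most $\frac{rs}2c_0\chi w^2$. Subtracting them from $\frac{rs}2V(\chi)$ leaves a nonnegative function of $t$, which belongs to $\cQ_N$. The functions $D(\chi)$ and $V(\chi)$ belong to $\cQ_N$ as well. By Remark~\ref{rem}, the width is at most $4N+2$.

Now consider $f\in\cP$. By Lemma~\ref{lem:width} and Remark~\ref{rem}, we may assume that $f$ is positive on $\Delta^n$, that no $\beta_j$ is zero, and that the sets $I=\{i:\beta_i<0\}$ and $J=\{j:\beta_j>0\}$ are fixed.

If $I=\emptyset$, convex duality writes $f$ as a sum of functions in $\operatorname{span}\{1,x_j,x_j^\kappa\}$ that are nonnegative on $\RR_+$. These lie in $\cQ_N$, and they have width at most two when $\kappa=2$. If $J=\emptyset$, then $f=\sum_if(e^i)x_i+\sum_i|\beta_i|(x_i-x_i^\kappa)$.

Otherwise, we use a certificate form of the familiar fact that a minimizer needs only one concave variable (cf.~\cite{BL}). Put $t=\sum_{i\in I}x_i$ and $\omega_i=x_i/t$, with $\omega_i=1/|I|$ when $t=0$. Then
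\[
f(x)=\sum_{i\in I}\omega_i\,f\Big(te^i+\sum_{j\in J}x_je^j\Big)+\sum_{i\in I}|\beta_i|\,x_i(t^{\kappa-1}-x_i^{\kappa-1}).
\]
Each term of the first sum is a fixed nonnegative function times a function as in Lemma~\ref{lem:split}. The second sum is a nonnegative combination of fixed nonnegative functions. This proves the upper bound, with $d(2)=3$ and $d(\kappa)=4N+2$ for $\kappa<2$.

Finally, let $\kappa=2$ and $n\ge3$. On $\Delta^3$, the functions $x_j$ and $x_j^2$ span all quadratics. So the face $x_4=\dots=x_n=0$ of $\conv(\cS^2)$ is affinely isomorphic to a compact base of the cone of $3\times3$ completely positive matrices. That cone has semidefinite extension degree three \cite[Corollary 16]{Av}, and any description of its base can be homogenized. Hence $\sxdeg(\conv(\cS^2))\ge3$.
\end{proof}

\section{Conclusion}

For rational $\kappa>1$, LMIs of bounded size describe $\conv(\cS^\kappa)$ in every dimension exactly when $\kappa\le2$. Above this threshold, an exact formulation needs a block at least as large as the matrix $xx^T$, whatever auxiliary variables it uses.

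Three questions are left open. First, Theorem~\ref{thm:lower} does not decide whether $\sxdeg(\conv(\cS^\kappa))$ is finite for $\kappa>2$ and all $n$. Second, the construction in Theorem~\ref{thm:upper} uses at least exponentially many blocks, and we do not know whether polynomially many blocks of bounded size suffice. Third, our results concern the hull, so they do not settle the conjecture of \cite{DK} that the particular relaxations \textbf{PRs$^3$} and \textbf{PRS} coincide.

\end{document}
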